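# When Does Multiple Data Splitting Control the False Discovery Rate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple data splitting (MDS) aggregates many runs of a mirror-statistic procedure through inclusion rates. Its false discovery rate (FDR) guarantee assumes that these rates separate the relevant features from the null ones, which excludes weak signals. We show that without this assumption validity depends on the mirror function, a choice that is immaterial to the validity of a single split. For the sum function and additive estimators, we prove the sharp asymptotic bound $q/(1-q)$ with no condition on the ranking. It covers sample means, low-dimensional least squares and the debiased Lasso. In the Normal means model, the sum is the only analytic homogeneous mirror function that always attains the nominal level $q$. It is also the only one for which MDS never gains power over a single split. The product function inflates the worst-case FDR by a factor of $\sqrt2$ at small levels, and the minimum function has worst-case FDR one. For least squares with the sum function, the worst-case FDR jumps from at most $q$ to one as soon as $p/n$ has a positive limit.

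## 1 Introduction

### 1.1 Background for aggregating data splits

Consider $p$ features, with null set $S_0$ and relevant set $S_1$ of size $p_1$. The false discovery proportion (FDP) of a selection $\widehat S$ is $|\widehat S\cap S_0|/(|\widehat S|\vee1)$, and the FDR is its expectation (Benjamini and Hochberg, 1995). The data splitting (DS) method of Dai et al. (2020a) estimates each coefficient on two halves of the sample and forms
$$M_j=\operatorname{sign}\big(\widehat\beta^{(1)}_j\widehat\beta^{(2)}_j\big)\,f\big(|\widehat\beta^{(1)}_j|,|\widehat\beta^{(2)}_j|\big).\tag{1}$$
They propose three mirror functions $f(u,v)$: the sum $u+v$, the product $uv$ and the minimum $2\min(u,v)$. As in Barber and Candès (2015), the negative tail of the $M_j$ estimates the number of false positives.

Dai et al. also introduce MDS, which repeats DS, ranks the features by their inclusion rates, and discards the lowest ones up to a total rate of $q$. They prove FDR control under *ranking consistency*: a null feature must outrank a relevant one with vanishing probability. In their experiments MDS usually has a lower FDR and a higher power than DS, and is less sensitive to $f$.

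Less is known when the ranking is imperfect. Wang et al. (2024) prove FDR control for a variant of MDS when the selection counts follow two binomial laws. Sun et al. (2025) observe FDR inflation for MDS under weak signals. They propose another cutoff, whose guarantee again needs vanishing ranking errors. Nir and Keinan (2026) give an abstract selector for which per-split control does not survive a frequency vote.

Inclusion rates do inherit a fractional guarantee (Ramdas, 2026), and after rescaling they are compound e-values (Ignatiadis et al., 2024; see also Ren and Barber, 2024). These facts justify other outputs, but not the MDS cutoff. The choice of $f$ has been studied for the power of a single run (Ke et al., 2020; Guo et al., 2026).

### 1.2 Motivations and main contributions

Every $f$ in (1) gives the null symmetry on which DS rests. We ask: *for which mirror functions does MDS inherit the guarantee of DS when the signals may be weak?* To our knowledge, the validity of MDS has not previously been linked to $f$. Our contributions are the following.

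- We prove a deterministic bound on the FDP of MDS. For the sum function and additive estimators it gives the sharp limit $q/(1-q)$, for any number of splits and with no ranking condition. The bound improves to $q$ if the ranking is no worse than chance.
- We compare all homogeneous mirror functions in the Normal means model. The worst-case inflation at small levels is $\sqrt{1+\kappa}$, where $\kappa$ measures the curvature of $f$ at the diagonal. Among analytic functions, three properties are equivalent: MDS is always valid, MDS never gains power over DS, and $f$ is proportional to the sum.
- We verify the bound for linear models at any sparsity allowed by the estimator. For least squares we show that it fails whenever $p/n$ has a limit in $(0,1/2)$.

The sum is special because of the triangle inequality: $|M_j|\ge|\widehat\beta_j^{(1)}+\widehat\beta_j^{(2)}|$, with equality when $M_j>0$. If the right side does not depend on the split, a feature that leaves the positive tail must enter the negative tail. DS limits the size of that tail, and so it limits the instability of its own selections. Our proof matches this limit against the mass that MDS discards.

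Section 2 contains the model-free theory and the Normal means model. Section 3 treats linear models, and Section 4 discusses limitations. Proofs are in the Supplementary Materials.

## 2 Multiple Data Splitting without Ranking Consistency

### 2.1 The procedure

Throughout, $q\in(0,1/2)$. A run of DS splits the sample uniformly at random into equal halves and sets
$$\tau=\inf\big\{t>0:\#\{j:M_j<-t\}\le q\,(\#\{j:M_j>t\}\vee1)\big\}.$$
Let $\widehat S=\{j:M_j>\tau\}$, $\widehat S_-=\{j:M_j<-\tau\}$ and $R=|\widehat S|\vee1$. Right-continuity gives $|\widehat S_-|\le qR$.

Write $\mathbb E_*$ for the average over $m$ independent splits of the same data. For $m=\infty$ it is the conditional expectation given the data. A prime marks a second run. The inclusion rate and its negative counterpart are
$$I_j=\mathbb E_*\frac{\mathbf 1(j\in\widehat S)}{R},\qquad J_j=\mathbb E_*\frac{\mathbf 1(j\in\widehat S_-)}{R}.$$
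Put $I(B)=\sum_{j\in B}I_j$ and define $J(B)$ likewise. The total mass of $I$ is at most 1, and that of $J$ is at most $q$.

MDS sorts the features by increasing $I_j$, discards the longest initial segment $\mathcal D$ with $I(\mathcal D)\le q$, and selects the complement $\mathcal M$. Let $V=|\mathcal M\cap S_0|$ and $T=|\mathcal M\cap S_1|$.

**Remark 1.** We break ties arbitrarily, whereas Dai et al. also drop every feature tied with the last discarded one. The upper bounds on $V$ and $T$ below hold under both conventions. The lower bound on $V+T$ uses ours, and hence so do the FDP bounds of Propositions 1, 2 and 4. The limits in Sections 2.3 and 3.2 are the same under both.

### 2.2 A model-free guarantee

The first result is deterministic and applies to any mirror statistic.

**Proposition 1.** *Let $0<\varepsilon\le q/10$ and $r\ge1/\varepsilon$. Suppose that*

- *(B1) $I(S_0)\le J(S_0)+\varepsilon$;*
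- *(B2) the set $\mathcal G=\{j:|r(I_j+J_j)-1|\le\varepsilon\}$ satisfies $I(\mathcal G)\ge1-\varepsilon$.*

*Then*
$$V\le r\{I(\mathcal D\cap S_1)+16\varepsilon\},\qquad V+T\ge r(1-q-2\varepsilon),\qquad T\le r\{I(S_1)+8\varepsilon\}.$$
*In particular, $\mathrm{FDP}\le(q+16\varepsilon)/(1-q-2\varepsilon)$. If in addition*

- *(B3) $I(\mathcal D\cap S_0)\ge qI(S_0)-\varepsilon$,*

*then $\mathrm{FDP}\le q+C\varepsilon$ for an absolute constant $C$.*

Condition (B1) is the usual mirror symmetry. Condition (B2) does not involve $S_0$, so it can be checked from the output of the runs. Condition (B3) asks that discarding a fraction $q$ of the mass remove at least a fraction $q$ of the null mass, as a random ranking would.

For the sum function, (B1) and (B2) follow from two assumptions. Limits are taken as $p\to\infty$.

**Assumption 1.** There are deterministic $r=r_p\to\infty$ and $t=t_p\ge0$ such that one run of DS satisfies:

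1. (Stable cutoff) $\#\{j:M_j>t\}=r+o_p(r)$, and the sets $\{j:|M_j|>\tau\}$ and $\{j:|M_j|>t\}$ differ in $o_p(r)$ features.
2. (Symmetry) $\#\{j\in S_0:M_j>t\}\le\#\{j\in S_0:M_j<-t\}+o_p(r)$.

**Assumption 2.** (Additivity) The estimates are almost surely nonzero, and
$$\#\big\{j:M_j>t,\ |\widehat\beta_j^{(1)\prime}+\widehat\beta_j^{(2)\prime}|\le t\big\}=o_p(r).$$

Assumption 1 is a law of large numbers in the spirit of Storey et al. (2004). Some such condition is needed, since strong dependence can invalidate the mirror cutoff itself (Zhang, 2026). The set in Assumption 2 is empty when the sum of the two estimates does not depend on the split. This is the case for sample means under any distribution.

**Proposition 2.** *Let $f(u,v)=u+v$, and let $m=m_p\in\{1,2,\dots,\infty\}$ be arbitrary. Under Assumptions 1 and 2, conditions (B1) and (B2) hold with probability tending to one for some $\varepsilon=\varepsilon_p\to0$. Consequently, MDS satisfies*
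$$\mathrm{FDP}\le\frac q{1-q}+o_p(1)\qquad\text{and}\qquad T\le\mathbb E_*|\widehat S\cap S_1|+o_p(r).$$
*The constant $q/(1-q)$ cannot be lowered, even for independent Gaussian sample means with unequal variances and $m\to\infty$.*

Running the procedure at level $q/(1+q)$ therefore controls the FDR at $q$ asymptotically. The second inequality says that, in this setting, aggregation finds no more relevant features than an average single split.

### 2.3 A comparison of mirror functions for the Normal means model

Let $\mu_1,\dots,\mu_p$ be independent draws from a prior $\pi$ with $\pi_0=\pi(\{0\})\in[1/2,1)$. We observe independent $X_{ij}\sim N(\mu_j/\sqrt n,1)$ for $i\le n$. The two half-sample means, multiplied by $\sqrt n$, are $Z_j\pm W_j$. Here $Z_j=\sqrt n\bar X_j\sim N(\mu_j,1)$, and $W_j\sim N(0,1)$ is independent of $(\mu_j,Z_j)$. No ranking is consistent in this model.

We allow any $f$ that is continuous, symmetric, nondecreasing in each argument, positive on the open quadrant, and homogeneous of degree one. The product is included because $uv$ and $\sqrt{uv}$ give the same selections. Rescale $f$ so that
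$$\psi(a)=f(1+a,1-a),\qquad0\le a\le1,$$
has maximum one. For a generic feature, $M=|Z|\psi(|W|/|Z|)$ if $|W|<|Z|$, and $M=-|W|\psi(|Z|/|W|)$ if $|W|>|Z|$.

Define $A(t)=\mathbb P(M>t)$, $N(t)=\mathbb P(M<-t)$ and $t_q=\inf\{t\ge0:N(t)\le qA(t)\}$. Call $(\pi,q)$ *regular* if $t_q$ is finite and equals $\inf\{t\ge0:N(t)<qA(t)\}$. The open intervals between these two infima are disjoint for different $q$. Hence all but countably many $q>\inf N/A$ are regular. Let $g(z)=\mathbb P(M>t_q\mid Z=z)$.

**Lemma 1.** *Let $(\pi,q)$ be regular and $n,p,m\to\infty$. Then $\mathcal M$ differs from $\{j:|Z_j|>c\}$ in $o_p(p)$ features, where $c>t_q$ solves*
$$\mathbb E[g(Z);\,|Z|\le c]=qA(t_q).\tag2$$
*The FDR and power of MDS converge to $\mathrm{FDR}_f(\pi,q)=\mathbb P(\mu=0\mid|Z|>c)$ and $\mathbb P(|Z|>c\mid\mu\ne0)$. Those of DS converge to $\mathbb P(\mu=0\mid M>t_q)\le q$ and $\mathbb P(M>t_q\mid\mu\neq0)$.*

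Every $f$ thus leads to a cutoff on the full-data statistic, in line with the ranking result of Dai et al. (2020a). The position of that cutoff depends on $f$. Suprema below are over priors for which $(\pi,q)$ is regular.

**Proposition 3.**

*(a) For the sum, every $(\pi,q)$ is regular, and the limiting FDR and power of MDS are both at most those of DS. In particular, $\mathrm{FDR}_f(\pi,q)\le q$.*

*(b) If $\psi$ is not identically one on $[0,1/2]$, there is a regular $(\pi,q)$ at which $\mathrm{FDR}_f(\pi,q)>q$ and MDS has a higher limiting power than DS.*

*(c) If $\kappa=\lim_{a\downarrow0}2\{1-\psi(a)\}/a^2$ exists in $[0,\infty]$, then*
$$\limsup_{q\downarrow0}\ \sup_\pi\frac{\mathrm{FDR}_f(\pi,q)}q=\sqrt{1+\kappa}.$$

*(d) For the minimum, $\sup_\pi\mathrm{FDR}_f(\pi,q)=1$ for every $q$.*

If $f$ is real analytic on the open quadrant, then $\psi\equiv1$ on $[0,1/2]$ forces $f\propto u+v$. Parts (a) and (b) therefore give the equivalence announced in Section 1.2. The three standard choices behave as follows.

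| $f(u,v)$ | $\psi(a)$ | $\kappa$ | Worst-case limiting FDR of MDS |
|---|---|---|---|
| $u+v$ | $1$ | $0$ | at most $q$, for every $q$ |
| $uv$ | $\sqrt{1-a^2}$ | $1$ | inflation factor $\sqrt2$ as $q\downarrow0$ |
| $2\min(u,v)$ | $1-a$ | $\infty$ | $1$, for every $q$ |

**Remark 2.** These failures come from the cutoff. Suppose the same ranking is stopped at the average size of a DS selection, as in Sun et al. (2025). In the limit model this selects the tail of $|Z|$ with probability $A(t_q)$. By the Neyman–Pearson lemma, that tail is at least as good as DS in both FDR and power, for every $f$.

## 3 Specializations for Linear Models

Let $y=X\beta+\epsilon$. The rows of $X$ are independent $N(0,\Sigma)$ vectors, and $\epsilon\sim N(0,\sigma^2I_n)$ is independent of $X$. Put $\Theta=\Sigma^{-1}$. This section uses the sum function.

### 3.1 Asymptotically linear estimators

Following Dai et al. (2020b), we enter normalized estimates $\widehat\beta_j^{(a)}/\widehat s_j^{(a)}$, $a=1,2$, into (1).

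**Assumption 3.**

1. (Regularity) The eigenvalues of $\Sigma$ lie in $[1/c_0,c_0]$ for a constant $c_0$, and $\log^2p=o(n)$.
2. (Linear expansion) For $a=1,2$,
$$\Big\|\widehat\beta^{(a)}-\beta-\tfrac2n\Theta X^{(a)\top}\epsilon^{(a)}\Big\|_\infty=o_p\Big(\frac1{\sqrt{n\log p}}\Big),\qquad\max_j\Big|\frac{(\widehat s_j^{(a)})^2}{\Theta_{jj}}-1\Big|=o_p\Big(\frac1{\log p}\Big).$$
3. (Nontrivial selection) $p_1\to\infty$, and for some fixed $q'<q$ and $\alpha\in(0,1]$, DS at level $q'$ selects at least $\alpha p_1$ features with probability tending to one.

**Proposition 4.** *Under Assumption 3, for any sequence $m$,*
$$\limsup\mathrm{FDR}_{\rm MDS}\le\frac q{1-q},\qquad\limsup\,(\mathrm{Power}_{\rm MDS}-\mathrm{Power}_{\rm DS})\le0.$$

The general MDS guarantee of Dai et al. (2020a) assumes both a lower bound on the power of DS and ranking consistency. Condition 3 corresponds to the first requirement only. It allows most nonzero coefficients to be arbitrarily small.

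**Remark 3.** Condition 2 holds for two standard estimators. Let $\widehat\Sigma$ be the sample covariance of one half, and take $\widehat s_j^2=\widehat\Theta_{jj}$.

For ordinary least squares (OLS), $\widehat\Theta=\widehat\Sigma^{-1}$ satisfies $\|\widehat\Theta-\Theta\|_{\rm op}=O_p(\sqrt{p/n})$. Given $X$, the remainder is centered Gaussian with coordinate variances $O_p(p/n^2)$. Thus $p\log^2p=o(n)$ suffices.

For the debiased Lasso with initial estimate $\widetilde\beta$, the remainder is
$$\tfrac2n(\widehat\Theta-\Theta)X^{(a)\top}\epsilon^{(a)}+(I-\widehat\Theta\widehat\Sigma)(\widetilde\beta-\beta).$$
Let $d$ be the maximal row sparsity of $\Theta$ and $\lambda=\sqrt{\log p/n}$. With penalties that are suitable multiples of $\lambda$, the standard rates (van de Geer et al., 2014) are
$$\max_j\|\widehat\Theta_j-\Theta_j\|_1=O_p(d\lambda),\qquad\|I-\widehat\Theta\widehat\Sigma\|_{\max}=O_p(\lambda),\qquad\|\widetilde\beta-\beta\|_1=O_p(p_1\lambda).$$
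By Hölder's inequality, $(d+p_1)\log^{3/2}p=o(\sqrt n)$ suffices.

### 3.2 Least squares in moderate dimensions

When $p$ is proportional to $n$, the sum of the two OLS estimates varies with the split on the scale of its standard error. Any positive proportion is enough to lose the guarantee.

**Proposition 5.** *Let $\Sigma=I_p$, and let $p,m\to\infty$ with $p/n\to\gamma\in[0,1/2)$. Take $\beta_j=\sigma\mu_j/\sqrt{n(1-\gamma)}$ with $\mu_j$ as in Section 2.3, and use the OLS coefficients of both halves in (1). For every $(\pi,q)$, the FDRs of DS and MDS converge, and the limit for DS is at most $q$. If $\gamma=0$, the limit for MDS is at most $q$. If $\gamma>0$, its supremum over $\pi$ is one for every $q$.*

## 4 Concluding Remarks

MDS does not need a consistent ranking when the sum function is combined with additive estimators. In that setting it also gives no asymptotic gain in power. In the Normal means model, every analytic mirror function that permits such a gain also permits a loss of FDR control.

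Apart from Proposition 1, our results are asymptotic. The unfavorable priors use small levels or very sparse signals, so they do not quantify the inflation in a typical data set. We also make no claim for the Lasso + OLS procedure of Dai et al. (2020a), whose estimates are not additive in general. Proposition 1 applies to it whenever (B1) and (B2) hold. Finding design conditions that ensure this under weak signals remains open.

## References

Barber, R. F. and E. J. Candès (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43, 2055–2085.

Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57, 289–300.

Beśka, M. and Z. Ciesielski (2006). Gebelein's inequality and its consequences. *Banach Center Publ.* 72.

Dai, C., B. Lin, X. Xing, and J. S. Liu (2020a). False discovery rate control via data splitting. arXiv:2002.08542.

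Dai, C., B. Lin, X. Xing, and J. S. Liu (2020b). A scale-free approach for false discovery rate control in generalized linear models. arXiv:2007.01237.

Guo, Y., B. Lin, and J. S. Liu (2026). PRADAS: prior-assisted data splitting for false discovery rate control. arXiv:2604.19517.

Ignatiadis, N., R. Wang, and A. Ramdas (2024). Compound e-values and empirical Bayes. arXiv:2409.19812.

Ke, Z. T., J. S. Liu, and Y. Ma (2020). Power of FDR control methods: the impact of ranking algorithm, tampered design, and symmetric statistic. arXiv:2010.08132.

LeJeune, D., H. Javadi, and R. G. Baraniuk (2020). The implicit regularization of ordinary least squares ensembles. *AISTATS*.

Nir, R. and G. Keinan (2026). Select-then-Knock: multi-split feature selection for compact biomarker nomination. arXiv:2611.37993.

Ramdas, A. (2026). The stable false discovery rate. arXiv:2611.19585.

Ren, Z. and R. F. Barber (2024). Derandomised knockoffs: leveraging e-values for false discovery rate control. *J. R. Stat. Soc. B* 86.

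Storey, J. D., J. E. Taylor, and D. Siegmund (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates. *J. R. Stat. Soc. B* 66, 187–205.

Sun, J., Z. Cai, and W. Zhong (2025). A general stability approach to false discovery rate control. arXiv:2512.17401.

van de Geer, S., P. Bühlmann, Y. Ritov, and R. Dezeure (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42, 1166–1202.

Wang, L., Y. Lin, and H. Zhao (2024). False discovery rate control via data splitting for testing-after-clustering. arXiv:2410.06451.

Zhang, X. (2026). Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.

## 5 Supplementary Materials

We write $\phi$ and $\bar\Phi$ for the standard Normal density and upper tail. A subscript $\mu$, as in $\mathbb P_\mu$, $A_\mu$ or $N_\mu$, refers to a feature with mean $\mu$. By symmetry, $A_0=N_0$. Priors are sometimes given by unnormalized weights, which affects neither the cutoffs nor the FDR.

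### 5.1 Proof of Proposition 1

On $\mathcal G$ we have $I_j\le(1+\varepsilon)/r$. Hence every set $B$ satisfies
$$|B|\ge r\{I(B)-2\varepsilon\}.\tag3$$
Also $I(\mathcal M\cap\mathcal G)\ge1-q-\varepsilon>0$, which gives $V+T\ge r(1-q-\varepsilon)/(1+\varepsilon)\ge r(1-q-2\varepsilon)$.

Let $c=\min_{j\in\mathcal M}I_j$, so that $c\le(1+\varepsilon)/r\le2\varepsilon$. Maximality of $\mathcal D$ gives $I(\mathcal D)+c>q$. Thus $c>0$ and $I(\mathcal D)\ge q-2\varepsilon$. Define
$$\theta=\Big(\frac{1-\varepsilon}{rc}-1\Big)_+ .$$
For $j\in\mathcal D\cap\mathcal G$ we have $I_j\le c$ and $J_j\ge(1-\varepsilon)/r-I_j$, so
$$J_j\ge\theta I_j.\tag4$$
Summing (4) gives $q\ge\theta(q-3\varepsilon)$, whence $\theta<3/2$. It follows that
$$\frac1{rc}\le\frac{1+\theta}{1-\varepsilon}\le3.$$

Put $a=I(\mathcal M\cap S_0)$ and $b=I(\mathcal D\cap S_1)\le q$. By (B1),
$$a+q-2\varepsilon-b\le I(S_0)\le q-J(S_1)+\varepsilon,\tag5$$
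so $a+J(S_1)\le b+3\varepsilon$. By (4), $J(S_1)\ge\theta(b-\varepsilon)$. Therefore $a\le(1-\theta)b+5\varepsilon$. Since $V\le a/c$,
$$\frac Vr\le\frac{(1+\theta)a}{1-\varepsilon}\le\frac{(1-\theta^2)b}{1-\varepsilon}+15\varepsilon\le b+16\varepsilon.\tag6$$

Next, $1\le r(I_j+J_j)/(1-\varepsilon)$ on $\mathcal G$, and $|\mathcal M\setminus\mathcal G|\le\varepsilon/c\le3\varepsilon r$. Thus
$$\frac Tr\le\frac{I(S_1)-b+J(S_1)}{1-\varepsilon}+3\varepsilon\le\frac{I(S_1)+3\varepsilon}{1-\varepsilon}+3\varepsilon\le I(S_1)+8\varepsilon.$$

Finally assume (B3). If $b\le q(1-q)$, then (6) gives the claim. Otherwise put $v=I(S_0)$ and $x=(1-q)\theta$. The right inequality in (5) gives $v\le q(1-x)+O(\varepsilon)$, and (B3) gives $a\le(1-q)v+\varepsilon$. By (6) and (3),
$$V/r\le(1+\theta)(1-q)v+O(\varepsilon),\qquad T/r\ge(1-q)(1-v)-O(\varepsilon).$$
Hence
$$\{(1-q)V-qT\}/r\le(1-q)\{v(1+x)-q\}+O(\varepsilon)\le O(\varepsilon).$$
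Dividing by $(V+T)/r\ge0.4$ completes the proof. ∎

### 5.2 Two auxiliary lemmas and the proof of Lemma 1

Let $\omega_j$ be a description of feature $j$ that includes its null status and does not depend on the split.

**Lemma 2.** *Suppose that the empirical distribution of $(\omega_j,M_j,M_j')$ converges weakly in probability to the law of $(\omega,M,M')$. Suppose that $M,M'\in[-\infty,\infty]$ are conditionally i.i.d. given $\omega$, with no finite atoms. Let $q$ be regular for the law of $M$, and put $t=t_q$ and $G=g(\omega)=\mathbb P(M>t\mid\omega)$. Assume that $g$ is almost surely continuous at $\omega$ and that $G$ has no atoms in $(0,1]$.*

*Then $\tau\to t$ in probability, and Assumption 1(1) holds with $r=pA(t)$. If $m\to\infty$, then $\mathcal M$ differs from $\{j:g(\omega_j)>x\}$ in $o_p(p)$ features, where $\mathbb E[G;G\le x]=qA(t)$.*

*Proof.* The functions $A$ and $N$ are continuous and monotone, so their empirical versions converge uniformly on compact sets. For each $\eta>0$ we have $N>qA$ on $[0,t-\eta]$, and $N<qA$ somewhere in $(t,t+\eta)$. Thus $\tau\to t$ in probability and $A(t)>0$. The claim about Assumption 1 follows.

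Let $\widehat g_j=\mathbb E_*\mathbf 1(M_j>t)$. For one run, the quantity
$$\sum_j\Big|\frac{\mathbf 1(M_j>\tau)}R-\frac{\mathbf 1(M_j>t)}r\Big|$$
is bounded by $1+1/A(t)$ and tends to zero in probability. Averaging over runs gives $\sum_j|I_j-\widehat g_j/r|=o_p(1)$.

Now expand $p^{-1}\sum_j\{\widehat g_j-g(\omega_j)\}^2$ over pairs of runs. Equal pairs contribute at most $1/m$. The expected contribution of distinct pairs tends to $\mathbb E[\{\mathbf 1(M>t)-G\}\{\mathbf 1(M'>t)-G\}]=0$. Consequently,
$$p^{-1}\sum_j|rI_j-g(\omega_j)|=o_p(1).\tag7$$

For small $\eta$, choose $x_\pm>0$ with $\mathbb E[G;G\le x_\pm]=(q\pm\eta)A(t)$. By (7), the sets $\{j:rI_j\le x_\pm\}$ differ from $\{j:g(\omega_j)\le x_\pm\}$ in $o_p(p)$ features, and their $I$-masses tend to $q\pm\eta$. With probability tending to one, $\mathcal D$ lies between these two sets under either tie convention. Since $\mathbb P(x_-<G\le x_+)\le2\eta A(t)/x_-$, letting $\eta\downarrow0$ finishes the proof. ∎

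*Proof of Lemma 1.* Take $\omega_j=(\mathbf 1(\mu_j=0),Z_j)$. Given two splits, the features are i.i.d. The pair $(W_j,W_j')$ is bivariate Normal and independent of $\omega_j$, and its correlation tends to zero in probability as $n\to\infty$. This gives the required empirical convergence. Homogeneity and positivity of $f$ show that $M$ has no atoms.

Let $t=t_q$. The set $\{(z,w):z>|w|,\ f(z+w,z-w)>t\}$ is open and is preserved by adding $(h,k)$ whenever $h\ge|k|$. It therefore equals $\{z>\zeta(w)\}$ for a 1-Lipschitz function $\zeta$. Moreover $\zeta(w)\ge|w|$, and $\inf\zeta=t$ because $\max\psi=1$. Hence $g(z)=\mathbb P(\zeta(W)<|z|)$ vanishes for $|z|\le t$ and increases strictly in $|z|$ beyond $t$. Lemma 2 now gives all the limits. The limiting FDR of DS is $\pi_0N_0(t)/A(t)\le N(t)/A(t)\le q$. ∎

**Lemma 3.** *For the sum or the minimum, and any finite measure $\pi$ not concentrated at zero, $N=\Lambda(A)$ for a convex function $\Lambda$ on $[0,A(0)]$ with $\Lambda(0)=\Lambda'(0+)=0$ and $\Lambda'\le1$.*

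In particular, $\Lambda(x)-qx$ is negative near zero and has at most one positive root. Every $q$ is then regular, and any solution of $N(t)=qA(t)$ equals $t_q$.

*Proof.* The density of $|Z|$ is $2\phi L$, where $L(z)=\int e^{-\mu^2/2}\cosh(\mu z)\,d\pi(\mu)$ increases to infinity. We show that $dN/dA$ is at most one and decreases to zero as $t$ grows.

For the sum,
$$\frac{dN}{dA}=\frac{\int_0^t\phi L}{L(t)\int_0^t\phi}=\mathbb E\frac{L(tU_t)}{L(t)},$$
where $U_t$ has density proportional to $e^{-t^2u^2/2}$ on $[0,1]$ and so decreases stochastically in $t$. The ratio $L(tu)/L(t)$ increases in $u$. It is nonincreasing in $t$ because $L$ has nonnegative Taylor coefficients, which makes $\log L(e^x)$ convex. The limit is zero because $\int_0^\infty\phi L<\infty$.

For the minimum, $M=|Z|-|W|$ and $dN/dA=\mathbb EL(U_t)/\mathbb EL(t+U_t)$. Here $U_t$ has density proportional to $e^{-tu-u^2}$ on $u>0$, and decreases stochastically in $t$. The variable $t+U_t$ has density proportional to $e^{ty-y^2}$ on $y>t$, and increases stochastically to infinity. The claim follows. ∎

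### 5.3 Proof of Proposition 2

By Assumption 1, $R/r\to1$ in probability. The positive part of $(|\widehat S\cap S_0|-|\widehat S_-\cap S_0|)/R$ is bounded by one and is $o_p(1)$. Averaging over runs gives (B1).

Let $\widehat U=\widehat S\cup\widehat S_-$. Since $|M_j'|\ge|\widehat\beta_j^{(1)\prime}+\widehat\beta_j^{(2)\prime}|$, Assumptions 1 and 2 imply $|\widehat S\setminus\widehat U'|/R=o_p(1)$ for distinct runs. This ratio is at most one, and it is zero when the runs coincide. Averaging over pairs of runs gives
$$\Delta:=\sum_jI_j\,\mathbb E_*\mathbf 1(j\notin\widehat U)=o_p(1).$$

Call a run good if $|R/r-1|\le\eta$. Let $\eta\to0$ so slowly that the fraction $b$ of bad runs is $o_p(1)$. Put $H_j=I_j+J_j$, and let $I_j^\circ$ and $H_j^\circ$ be the contributions of the good runs. For large $p$,
$$\sum_jI_j^\circ=1-b,\qquad rI_j^\circ\le2,\qquad\sum_j(H_j-H_j^\circ)\le2b,$$
and $|rH_j^\circ-1|\le2\eta+b+\mathbb E_*\mathbf 1(j\notin\widehat U)$. Therefore
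$$\sum_jI_j^\circ|rH_j-1|\le2\eta+5b+\Delta=o_p(1),$$
and Markov's inequality gives (B2). Both bounds now follow from Proposition 1, using $rI(S_1)\le\mathbb E_*|\widehat S\cap S_1|+\mathbb E_*(r-R)_+$.

For sharpness, take the model of Section 2.3 with weight 1 at zero and weight $w$ at $\mu$. Multiply each relevant column by $\sigma_p\to\infty$, and keep $Z$ and $W$ for the standardized variables. Let $\nu=\mathbb P_\mu(|W|>|Z|)$. In the limit,
$$A(s)=N_0(s)+w(1-\nu),\qquad N(s)=N_0(s)+w\nu.$$
Thus $N-qA$ is strictly decreasing. For large $\mu$, we can choose $w>0$ to place its root at any given $t>0$. Lemma 2 applies, and Assumptions 1 and 2 hold.

Here $G=1-2\bar\Phi(|Z|)$, except that $G=0$ for nulls with $|Z|\le t$. Relevant features carry a fraction at least $1-q>q$ of $A(t)$. For large $t$ almost all of their mass has $|Z|<t$, so MDS retains every null with $G>0$. Its limiting FDR is then at least
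$$\frac{qA(t)-w\nu}{(1-q)A(t)+w\nu+4\bar\Phi(t)^2}.$$
We have $w\le A(t)/(1-\nu)$ and $\bar\Phi(t)\le A(t)$. Letting $t\to\infty$ and then $\mu\to\infty$ gives $q/(1-q)$. ∎

### 5.4 Proof of Proposition 3

Write $t=t_q$. The posterior null probability $\pi_0/L(z)$ decreases in $|z|$. Hence the null fraction of a tail $\{|Z|>x\}$ decreases in $x$.

**Part (a).** Regularity follows from Lemma 3. For the sum, $\mathbb P(M<-t\mid Z=z)=1-g(z)$ whenever $|z|>t$. By (2),
$$\mathbb P(|Z|>c)=(1-q)A(t)+\mathbb E[1-g(Z);|Z|>c]\le(1-q)A(t)+N(t)\le A(t).$$
So the FDR of MDS is at most the null fraction of the tail with probability $A(t)$. By the Neyman–Pearson lemma, this is at most the FDR of DS.

The mass of true discoveries of MDS minus that of DS is
$$\mathbb E[1-g(Z);|Z|>c,\mu\ne0]-\mathbb E[g(Z);|Z|\le c,\mu\ne0].\tag8$$
The first term is at most $N(t)-\pi_0N_0(t)$. By (2), the second is at least $qA(t)-\pi_0N_0(t)$. Thus (8) is nonpositive.

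**Upper bound in (c).** Let $\Gamma(t)=2\bar\Phi(t)/N_0(t)$. Since $c>t$ and $\mathbb P(|Z|>t)\ge A(t)\ge\pi_0N_0(t)/q$,
$$\mathrm{FDR}_f(\pi,q)\le\mathbb P(\mu=0\mid|Z|>t)\le q\,\Gamma(t).$$
Also $N_0(t)\le2q$, so $t\to\infty$ uniformly in $\pi$ as $q\downarrow0$.

Under $\mathbb P_0$, given $|Z|>t$, the variable $t(|Z|-t)$ converges in law to a standard exponential $E$ independent of $W$. The event $M>t$ means that $|W|<|Z|$ and
$$t|Z|\{1-\psi(|W|/|Z|)\}<t(|Z|-t).$$
The left side tends to $\kappa W^2/2$. Therefore
$$1/\Gamma(t)\to\mathbb P(\kappa W^2/2<E)=(1+\kappa)^{-1/2}.\tag9$$

**Part (b) and the lower bound in (c).** Let $s\to\infty$. Put weights $1$, $w$ and $1/2$ at the means $0$, $\mu$ and $s^2$, where $\mu$ and $w\le1/\Gamma(s)$ are chosen below and $w\to0$. The last component has $|Z|\ge M>3s$ outside an event of probability $e^{-\Omega(s^4)}$. This error is negligible, since $N_0(s+1)\ge e^{-O(s^2)}$.

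For every $\mu$ and $x\ge0$ we have $N_\mu(x)\le2\bar\Phi(x)$, because $|M|\le|W|$ when $M<0$. Homogeneity and $|M|\le\sqrt{Z^2+W^2}$ give $N_0(s+1)\le e^{-s}N_0(s)$ in polar coordinates. Also $\bar\Phi(s+1)\le e^{-s}\bar\Phi(s)$. Thus $N/A\ge N_0(s)/2$ on $[0,s]$, whereas $N(s+1)/A(s+1)=o(N_0(s))$. Choose a regular $q$ strictly between these two values. Then
$$t\in[s,s+1],\qquad qA(t)=N(t)\le3N_0(s),\qquad q\le N_0(s)\to0.\tag{10}$$

*Case 1: $\psi(0)=1$.* Monotonicity gives $f(u,v)\ge\min(u,v)$. Hence $g(z)\ge\mathbb P(|W|<|z|-t)$ and $\Gamma(x)=O(x)$ as $x\to\infty$. Take $\mu=s$ and $w=e^{-s^2/6}$. By (2) and (10),
$$w\min(c-t,1)^2\lesssim w\,\mathbb E_\mu[g(Z);|Z|\le c]\le qA(t)\lesssim e^{-s^2/2}=w^3.$$
So $c-t=O(w)$, and $\bar\Phi(c)=\bar\Phi(t)\{1+O(sw)\}$. Both $A(t)$ and the selected mass equal $1/2+O(w)$, while $N(t)=N_0(t)\{1+O(sw)\}$. It follows that
$$\mathrm{FDR}_f(\pi,q)/q=\Gamma(t)\{1+O(sw)\}.\tag{11}$$
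With (9), this proves the lower bound in (c).

Suppose now that $\psi(a)<1$ for some $a\in(0,1/2]$. If $|z|\in[t,t+1]$ and $|W|\in[at,at+1]$, then $M<t$ for large $s$. Thus $1-g(z)\ge e^{-s^2/8-O(s)}$ on this range. Consequently $\Gamma(t)-1\ge e^{-s^2/8-O(s)}\gg sw$, and (11) exceeds one. The first term of (8) is at least $we^{-s^2/8-O(s)}$, and the second is at most $qA(t)=O(w^3)$. So MDS also has the higher power.

*Case 2: $\psi(0)<1$.* Here $\kappa=\infty$. The maximum of $\psi(a)/\sqrt{1+a^2}$ is $1/\rho$ for some $\rho>1$. Hence $M\le\sqrt{Z^2+W^2}/\rho$ and $N_0(s)\le e^{-\rho^2s^2/2}$. Choose $a_0>0$ with $\psi(a_0)=1$, and $h\in(0,a_0)$ with $1+2h<\rho$. Take $\mu=(1+2h)s$ and $w=1/\Gamma(s)$, which tends to zero.

Monotonicity and homogeneity give $f(1+a_0+h,\,1-a_0+3h)\ge1+h/2$. For large $s$ we thus have $M>s+1$ whenever $z\in[\mu,\mu+1]$ and $|W|\in[(a_0-h)s,(a_0-h)s+1]$. On this range of $z$,
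$$g(z)\ge e^{-(1-h)^2s^2/2-O(s)}\gg\bar\Phi(s).$$
By (10), $qA(t)\le6w\bar\Phi(s)$, so (2) forces $c\le\mu+1$. Therefore
$$\mathrm{FDR}_f(\pi,q)/q\gtrsim\bar\Phi(\mu+1)/N_0(s)\to\infty.$$
For $|z|\le\mu+2$ and $|W|\le1$ we have $M<s$. The first term of (8) is therefore at least a constant times $w$, while the second is $o(w)$. This completes (b) and (c).

Part (d) uses a construction that we also need for Proposition 5.

**Lemma 4.** *Consider a limit model as in Lemma 2, with $Z\sim N(\mu,1)$ and with the law of $M$ given $(\mu,Z)$ depending only on $|Z|$. Suppose that $A_0=N_0$ and that the conclusion of Lemma 3 holds. Suppose that $\mathbb P(M>t\mid Z=z)$ increases strictly in $|z|$ where it is positive, and tends to one. Assume that as $t\to\infty$ there are $b\le c$, with $b\to\infty$, such that*
$$N_1(t)\lesssim N_0(t),\qquad A_1(t)\lesssim e^bN_0(t),\qquad N_0(t)=o(\bar\Phi(c)),$$
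$$\mathbb P_0(|Z|\ge b\mid M>t)\ge\tfrac12,\qquad\eta:=\mathbb P_0(|Z|>c\mid M>t)=o(e^{b-c}).$$
*Then for every $q$, the limiting FDR of MDS has supremum one over $\pi$.*

*Proof.* Put weights $1,w_1,w_2$ at the means $0,1,B$. Let $D_\mu=\mathbb P_\mu(M>t,|Z|\le c)$, and suppress the argument $t$. The DS and MDS cutoffs equal $t$ and $c$ provided that $N=qA$ and $D_0+w_1D_1+w_2D_B=N$. These equations read
$$w_1(qA_1-N_1)+w_2(qA_B-N_B)=(1-q)N_0,$$
$$w_1(D_1-N_1)+w_2(D_B-N_B)=\eta N_0.$$

As $B\to\infty$ with $t$ fixed, $A_B\to1$ and $D_B,N_B\to0$. The likelihood ratio of $|Z|$ at $\mu=1$ is $e^{-1/2}\cosh z$, so $D_1\gtrsim e^bN_0\gg N_1$. The limiting system is thus nonsingular, and its solution satisfies
$$0<w_1\lesssim\eta e^{-b},\qquad w_2=\{1/q-1+o(1)\}N_0.$$
By continuity, the same holds for a sufficiently large finite $B=B(t)$. Both weights tend to zero, so $\pi_0\ge1/2$ eventually.

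The selected null mass is $2\bar\Phi(c)$. The selected relevant mass is at most
$$2w_1\bar\Phi(c-1)+w_2\lesssim\eta e^{c-b}\bar\Phi(c)+N_0=o(\bar\Phi(c)).\qquad∎$$

**Part (d).** Here $M=|Z|-|W|$ and $N_0(t)=2\bar\Phi(t/\sqrt2)^2\asymp\phi(t)/t^2$. We have $N_1\le N_0$, since $|Z|$ increases stochastically with $|\mu|$. Also $A_1(t)\le2\bar\Phi((t-1)/\sqrt2)^2\lesssim e^tN_0(t)$.

Take $b=t$ and $c=t+(\log t)/(2t)$. Then $M>t$ implies $|Z|>b$, and $\bar\Phi(c)\asymp\phi(t)t^{-3/2}\gg N_0(t)$. Finally, $\mathbb P(M>t\mid Z=z)\le(|z|-t)_+$ gives $\eta\lesssim t^{-1/2}\log t$. Lemma 4 applies. ∎

### 5.5 Proof of Proposition 4

*Step 1: Gaussian approximation.* Multiply the normalized estimates by $\sqrt n/\sigma$ and write them as $Z_j\pm W_j$. Up to a common factor, $M_j=\operatorname{sign}(|Z_j|-|W_j|)\max(|Z_j|,|W_j|)$. Define
$$\mu_j=\frac{\sqrt n\,\beta_j}{\sigma\sqrt{\Theta_{jj}}},\qquad\xi_j^{(a)}=\frac{(\Theta X^{(a)\top}\epsilon^{(a)})_j}{\|\epsilon^{(a)}\|\sqrt{\Theta_{jj}}}.$$
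Conditioning on $\epsilon$ and the split shows that $\xi^{(1)}$ and $\xi^{(2)}$ are independent $N(0,\Omega)$ vectors. Here $\Omega$ is the correlation matrix of $\Theta$, and $\|\Omega\|_{\rm op}\le c_0^2$. Put
$$\widetilde Z=\mu+(\xi^{(1)}+\xi^{(2)})/\sqrt2,\qquad\widetilde W=(\xi^{(1)}-\xi^{(2)})/\sqrt2,$$
and let $\widetilde M_j$ be the corresponding mirror statistics.

We have $\|\epsilon^{(a)}\|=\sigma\sqrt{n/2}\,\{1+O_p(n^{-1/2})\}$. Moreover, the two linear terms in Assumption 3(2) add up to $\frac2n\Theta X^\top\epsilon$ for every split. Hence there is $\delta=o(1/\sqrt{\log p})$ such that, with probability tending to one:

- all $j$ with $|\mu_j|\le10\sqrt{\log p}$ have $|Z_j-\widetilde Z_j|,\ |Z_j'-\widetilde Z_j|,\ |W_j-\widetilde W_j|\le\delta$;
- all other $j$ have $M_j,M_j',\widetilde M_j>2\sqrt{\log p}$.

We work on this event.

*Step 2: uniform approximation of the counts.* Let $A(s)=\sum_j\mathbb P(\widetilde M_j>s)$ and $N(s)=\sum_j\mathbb P(\widetilde M_j<-s)$. Lemma 3 applies with $\pi=\sum_j\delta_{\mu_j}$. Let $s_0$ be the largest $s\le2\sqrt{\log p}$ with $A(s)\ge\alpha p_1/2$; it exists because $A(0)\ge p/2$. We claim that for $B\in\{S_0,S_1\}$ and either sign,
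$$\sup_{0\le s\le s_0}\frac{\big|\#\{j\in B:\pm M_j>s\}-\sum_{j\in B}\mathbb P(\pm\widetilde M_j>s)\big|}{A(s)}=o_p(1).\tag{12}$$

Call $j$ *borderline at $s$* if $|\widetilde Z_j|$ or $|\widetilde W_j|$ is within $\delta$ of $s$, or if $|\widetilde M_j|>s$ and $\big||\widetilde Z_j|-|\widetilde W_j|\big|\le2\delta$. Only borderline features can be counted differently by $M$ and $\widetilde M$. Any feature is borderline with probability $O(\delta)$. For a null feature, this probability is $O(\delta\phi((s-2\delta)_+))=o(\bar\Phi(s))$, uniformly in $s\le s_0$. Since $A(s)\ge\max\{|S_0|\bar\Phi(s),\alpha p_1/2\}$, the expected number of borderline features is uniformly $o(A(s))$.

We use the following standard Gebelein-type bound (cf. Beśka and Ciesielski, 2006) for square-integrable functions $h_j$:
$$\operatorname{Var}\sum_jh_j(\widetilde Z_j,\widetilde W_j)\le\|\Omega\|_{\rm op}\sum_j\operatorname{Var}h_j(\widetilde Z_j,\widetilde W_j).$$
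To see it, expand in orthonormal products of Hermite polynomials. The terms of bidegree $(k,l)$ have covariance matrix $\Omega^{\circ(k+l)}$, whose norm is at most $\|\Omega\|_{\rm op}$ by Schur's inequality. Different bidegrees are uncorrelated.

Fix $\eta>0$. Take the grid consisting of zero and the points with $A(s_i)=(1+\eta)^iA(s_0)$, $i\ge0$. By Chebyshev's inequality, the probability that any Gaussian count or borderline count deviates from its mean by more than $\eta A(s_i)$ on this grid is $O(\eta^{-3}/p_1)$. Between grid points the counts in (12) are monotone, and their centerings change by at most $\eta A$ because $\Lambda'\le1$. Letting $\eta\downarrow0$ proves (12).

*Step 3: stability of the cutoff.* We first show that $N(s_0)/A(s_0)\le q'+o(1)$. If $s_0=2\sqrt{\log p}$, this follows from $N(s_0)\le2p\bar\Phi(s_0)\to0$. Otherwise $A(s_0)=\alpha p_1/2$. Then (12) and Assumption 3(3) place the level-$q'$ cutoff in $[0,s_0]$ with probability tending to one. At that cutoff, $N/A\le q'+o_p(1)$ by (12). The claim follows because $N/A$ is nonincreasing.

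Let $h(x)=\Lambda(x)-qx$ and $x_0=A(s_0)$. Define $r=\max\{x\le A(0):h(x)\le0\}$ and $t=A^{-1}(r)$. Null symmetry gives $A-N\le p_1$, so for large $p$,
$$\alpha p_1/2\le x_0\le r\le p_1/(1-q).$$
Hence $h(x_0)\le-c_1r$ for a constant $c_1>0$. For fixed $\eta\in(0,1)$, convexity gives
$$h\big(\max\{x_0,(1-\eta)r\}\big)\le-c_1\eta r,\qquad h(x)\ge c_1(x-r)\quad\text{for }r<x\le A(0).$$
With (12), these bounds show that $\tau\le s_0$ with probability tending to one, and that $A(\tau)/r\to1$ in probability.

Assumption 1 now follows from (12) and $\Lambda'\le1$. A feature with $M_j>t$ and $|Z_j'|\le t$ is borderline at $t$, so the count in Assumption 2 is $o_p(r)$. A feature with $|Z_j'|>t$ and a zero estimate has $|Z_j'|=|W_j'|$ and is borderline in the second run, so zero estimates affect only $o_p(r)$ features in the proof of Proposition 2. That proposition, bounded convergence and $r\asymp p_1$ give both claims. ∎

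### 5.6 Proof of Proposition 5

Take $\sigma=1$. For a set $H$ of rows, let $Q_H=X_H^\top X_H$ and $e_H=\sqrt{n/p}\,Q_H^{-1}X_H^\top\epsilon_H$. Write $e$ for the full-sample version. Let $H$ and $K$ be halves from independent splits, and put $d=1-2\gamma$. We claim that, in probability,
$$\|e\|^2,\ \langle e,e_H\rangle,\ \langle e_H,e_K\rangle\to\frac1{1-\gamma},\qquad\|e_H\|^2\to\frac2d,\qquad\langle e_H,e_{H^c}\rangle\to0.\tag{13}$$
Limits of this kind are known for OLS ensembles (LeJeune et al., 2020). We include a derivation.

Each quantity is a quadratic form in $\epsilon$ of rank at most $p$ and norm $O_p(1/p)$. It therefore equals its conditional mean given $X$ and the splits, up to $o_p(1)$. If $\gamma=0$, then (13) follows from $\|Q_B/|B|-I\|_{\rm op}\to0$ for the full sample, the halves and their intersections.

If $\gamma>0$, the inverse Wishart limit $\operatorname{tr}Q_B^{-1}\sim p/(|B|-p)$ gives every limit except that of $\langle e_H,e_K\rangle$. The conditional mean of this last quantity is $(n/p)\sum_{i\in H\cap K}a_i$, where $a_i=x_i^\top Q_H^{-1}Q_K^{-1}x_i$ and $x_i^\top$ is row $i$.

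Let $\Upsilon=\operatorname{tr}(Q_H^{-1}Q_K^{-1})$. With probability tending to one, all eigenvalues of $Q_H$, $Q_K$ and their leave-one-out versions are of order $n$. So $\Upsilon\asymp1/n$, and deleting a row changes it by $O(n^{-2})$. The Sherman–Morrison formula and the Hanson–Wright inequality give, uniformly in $i\in H$,
$$Q_H^{-1}x_i=\{d+o_p(1)\}Q_{H\setminus i}^{-1}x_i,\qquad a_i=\begin{cases}\{d^2+o_p(1)\}\Upsilon,&i\in K,\\ \{d+o_p(1)\}\Upsilon,&i\notin K.\end{cases}$$
Both groups have size $n/4+o_p(n)$, and $(n/p)\sum_{i\in H}a_i=(n/p)\operatorname{tr}Q_K^{-1}\to2/d$. The first group contributes a share $d/(1+d)$, so its limit is $2/(1+d)=1/(1-\gamma)$. This proves (13).

The $p\times5$ matrix $E=(e,e_H,e_{H^c},e_K,e_{K^c})$ is invariant in law under left rotations and is independent of $\beta$. It thus has the law of $F(F^\top F)^{-1/2}(E^\top E)^{1/2}$, where $F$ is an independent standard Gaussian matrix. By (13), the rows of $\sqrt p\,E$ have a Gaussian limiting empirical distribution, jointly with and independently of the $\mu_j$.

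Scale all estimates by $\sqrt{n(1-\gamma)}$ and put $v=(1-\gamma)/(1-2\gamma)$. In the limit, the full-sample estimate is $Z\sim N(\mu,1)$, and the halves are
$$Y\pm\sqrt v\,W,\qquad Y=Z+\sqrt{v-1}\,\xi.$$
Here $\xi$ and $W$ are standard Normal variables, drawn independently for each run. The pair $(Y/\sqrt v,W)$ is a Normal means model, so Lemma 3 holds and every $q$ is regular.

If $\gamma=0$, then $v=1$, and Lemma 2 and Proposition 3(a) give the result. Let $v>1$. Then $\mathbb P(M>t\mid Z=z)$ is the mean of a nonconstant nondecreasing function of $|Y|$. It is continuous and increases strictly to one in $|z|$. Lemma 2 gives the convergence of both FDRs, and the limit for DS is $\pi_0N_0(t_q)/A(t_q)\le q$.

It remains to check Lemma 4, with $b=t/v$ and $c=b+\sqrt t$. We have
$$N_0(t)\sim2\bar\Phi(t/\sqrt v),\qquad N_1(t)\le2\bar\Phi(t/\sqrt v),\qquad A_1(t)\le2\bar\Phi\big((t-1)/\sqrt v\big)\lesssim e^bN_0(t).$$
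Under $\mathbb P_0$, the law of $Z$ given $(Y,W)$ is $N(Y/v,1-1/v)$. Hence $\mathbb P_0(|Z|\ge b\mid M>t)\ge1/2$, and
$$\eta\le\mathbb P_0(|Y|>t+1\mid M>t)+2\bar\Phi(\sqrt t-1)=e^{-\Omega(t)}=o(e^{b-c}).$$
Finally, $\log\bar\Phi(c)\sim-t^2/(2v^2)$ and $\log N_0(t)\sim-t^2/(2v)$. Since $v>1$, we get $N_0(t)=o(\bar\Phi(c))$, and Lemma 4 completes the proof. ∎
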